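\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\dig}{dig}
\DeclareMathOperator{\cl}{cl}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\float}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Universality of Gradient Descent under a Change of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Known universality theorems for gradient descent imitate a training algorithm by building a new and larger network. We show that a change of coordinates suffices. For every fully connected network with a standard activation, and every algorithm that computes weights for it, there is a data independent diffeomorphism of the weight space after which plain gradient descent reaches these weights, with the output bias fitted optimally. The diffeomorphism has polynomial size and changes one weight only, by an arbitrarily small amount. The result holds for all small learning rates and all bounded initial weights with a suitably large output bias. A variant starts from a cube around the origin, with a loss of ordinary size. The overhead is polynomial if the memory of the algorithm is proportional to the size of the network. For arbitrary smooth architectures, we obtain every first order method in the same way.
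\end{abstract}

\section{Introduction}

Gradient descent finds good weights for many neural networks, although their loss can have spurious local minima \cite{SafranShamir} and training is $NP$-hard in general \cite{BlumRivest}. Convergence proofs are available mainly for very wide networks \cite{AllenZhu,Du}. Welper \cite{Welper} proposed to turn the question around. Given a \emph{primary network} and any algorithm that computes good weights for it, can the network be redesigned so that gradient descent finds these weights?

His answer is an extended network with additional trainable weights for the state and tape of a Turing machine. It uses stop gradient operations and Frank-Wolfe steps, and the primary network is cut off from the output until training ends. Abbe and Sandon \cite{AbbeSandon} showed that stochastic gradient descent with true gradients can imitate every polynomial time learner. This was extended to larger batches in \cite{AbbeEtAl} and to randomly initialized architectures with restarts in \cite{GoelEtAl}. These results also use a network that is built for the purpose, with dedicated memory weights and a prescribed learning rate. They leave open whether gradient descent is universal for a model that is given in advance and cannot be enlarged.

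In this article, we allow only the most restrictive redesign, a change of coordinates $\theta = \varphi(w)$ in the weight space of the primary network $f_\theta$. For a given Turing machine $TM$, we construct $\varphi$, independent of the training data, with the following properties:
\begin{enumerate}
  \item The map $\varphi$ is a diffeomorphism and uniformly as close to the identity as we like. The number of trainable weights and the class of network functions are unchanged, and so are the critical values of the loss and the topology of its sublevel sets.
  \item Plain gradient descent on the least squares loss of $f_{\varphi(w)}$, with any sufficiently small learning rate, reaches the weights $TM(x,y)$ up to an optimal refit of the output bias.
  \item The number of steps is polynomial in the running time of $TM$ if its memory is proportional to the size of the network, or if the network has as many weights as the training set has entries.
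\end{enumerate}
In particular, every fully connected network has coordinates of polynomial size in which gradient descent finds a nearly global minimizer for all training sets. As in the earlier universality results, the construction is artificial. The derivatives of $\varphi$ are large, and we treat full batch gradients only.

Reparametrizations that leave the function class unchanged are studied as a source of acceleration \cite{AroraCohenHazan} and as an object of meta-learning \cite{Flennerhag}. Their best understood effect is an equivalence with mirror descent \cite{AmidWarmuth,LiEtAl}, recently extended to time-warped mirror flows \cite{VegaEtAl}. Li, Wang, Lee and Arora \cite{LiEtAl} show that commuting parametrizations yield mirror flows, and that every mirror flow arises in this way if extra parameters are allowed. For general parametrizations, we find that essentially every first order method arises, without extra parameters. Other works ask how a parametrization changes the landscape \cite{LevinEtAl}, or show that benign landscapes can coexist with hard training problems \cite{FurmanEtAl}. Here, every bad local minimum is preserved and gradient descent avoids them all.

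Several ingredients of the proof have predecessors. Computation driven by a slowly changing potential is classical in the thermodynamics of computation \cite{Bennett}, and two alternating registers are a standard way to simulate machines by differential equations \cite{Branicky}. Low order digits of weights serve as storage in \cite{SongEtAl}, where a modified training program writes them. Samples are extracted from averaged gradients in \cite{AbbeEtAl}, and in \cite{FowlEtAl} by sorting a linear projection into bins, as we do below. The new task is to make the gradient of one fixed loss carry out all of this on the weights of the given network.

Section \ref{sec:main} states the results and Section \ref{sec:overview} outlines the construction. Section \ref{sec:tracing} shows how gradient descent traces an algorithm that sees the loss only through comparisons. Section \ref{sec:learning} applies this to neural networks.

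\section{The Main Result}
\label{sec:main}

For an integer $R \ge 2$, let $\float = \{k/R : k \in \integer, \, |k| \le R^2\}$ be a set of fixed point numbers. A \emph{training set} consists of distinct inputs $x_1, \dots, x_n \in \float^d$ and labels $y_i \in \float$ with $\min_i y_i = 0$. For classification with labels $0$ and $1$, the last condition says that class $0$ occurs. For regression, it is a shift of the labels. Since the loss does not depend on the order of the samples, we list them lexicographically.

The primary network is fully connected, with biases, $D \ge 1$ hidden layers of arbitrary widths and a linear scalar output. Its activation $\sigma$ is one of ReLU, GELU, SiLU, $\tanh$ and the logistic function. We split its $p = P+1$ weights into the output bias $b$ and the rest $u \in \real^P$, and write
\begin{align*}
  f_\theta(x) & = b + g_u(x), &
  \theta & = (b,u), &
  L(\theta) & = \frac{1}{2n} \sum_{i=1}^n (f_\theta(x_i) - y_i)^2 .
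\end{align*}
For ReLU, gradients are those of back-propagation with any value $\sigma'(0) \in [0,1]$. With the \emph{mean residual} $r$ and the \emph{reduced loss} $L^*(u) = \min_b L(b,u)$, we have
\begin{align}
  r(b,u) & := \partial_b L = b + \frac{1}{n} \sum_{i=1}^n (g_u(x_i) - y_i), &
  L & = L^* + \frac{1}{2} r^2 .
  \label{eq:split}
\end{align}

Let $TM$ be a Turing machine that receives the training set on a read-only tape and returns weights $\bar{\theta} = (\bar{b}, \bar{u}) \in \float^p$. It takes at most $T$ steps and uses at most $S$ cells on its work and output tapes. Let $\theta^* = (b^*, \bar{u})$ be these weights with the optimal output bias, that is, $r(\theta^*) = 0$. We have $L(\theta^*) \le L(\bar{\theta})$, and $\theta^* = \bar{\theta}$ whenever $\bar{\theta}$ interpolates the data or is a critical point.

The change of coordinates has the form
\begin{align}
  \varphi(w) & = (s + U(s,u), \, u), & w & = (s,u) \in \real \times \real^P,
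  \label{eq:phi}
\end{align}
so that $f_{\varphi(w)}(x) = f_w(x) + U(w)$. We train by gradient descent
\begin{align}
  w_{k+1} & = w_k - \eta \nabla \ell(w_k), & \ell & = L \circ \varphi,
  \label{eq:gd}
\end{align}
and stop at the first index $K$ with $r(\varphi(w_K)) \le \eps$. A \emph{fixed network} is a feed forward network without trainable weights, made of affine maps, products, ReLU and sine gates. Polynomials and implied constants may depend on $D$, $\sigma$ and the finite control of $TM$.

\begin{theorem}
  \label{thm:main}
  Let $0 < \eps \le 1/2$. There are a $C^2$ function $U: \real^p \to \real$ and numbers
  \[
    B, \, C \le \poly(n,p,R,T,1/\eps) \, 2^{O(S/p)},
  \]
  all independent of the training set, with the following properties.
  \begin{enumerate}
    \item We have $|U| \le \eps$ on $\real^p$ and $\varphi$ is a diffeomorphism of $\real^p$. The function $U$ is a fixed network of size $\poly(p,S,\log(nRT/\eps))$.
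    \item For every training set, every $w_0 \in [B,2B] \times [-R,R]^P$ and every learning rate $0 < \eta \le 1/C$, gradient descent stops after $K \le C/\eta$ steps with
    \begin{align*}
      \|\varphi(w_K) - \theta^*\|_\infty & \le 2\eps, &
      L(\varphi(w_K)) & \le L(\theta^*) + \eps .
    \end{align*}
    \item For all activations other than ReLU, $\ell(w_0) > \ell(w_1) > \dots > \ell(w_K)$.
  \end{enumerate}
\end{theorem}

The exponential factor is polynomial if $TM$ stores $O(p)$ numbers of logarithmic length, as common optimizers do. For large networks, the memory of $TM$ does not matter.

\begin{corollary}
  \label{cor:poly}
  If $p \ge n(d+1)$, then Theorem \ref{thm:main} holds for every $S$ with $B, C \le \poly(p,R,T,1/\eps)$ and with $U$ of size $\poly(p,T,\log(R/\eps))$.
\end{corollary}

In Theorem \ref{thm:main}, the size of $U$ depends only on the logarithm of $T$. Hence we can also use exhaustive search. The number of steps is then exponential, as one expects for an $NP$-hard problem.

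\begin{corollary}
  \label{cor:global}
  There is a change of coordinates as in Theorem \ref{thm:main}, of size $\poly(p, \log(nR/\eps))$, such that for every training set gradient descent stops with
  \[
    L(\varphi(w_K)) \le \min \{ L(b,u) : b \in \real, \, \|u\|_\infty \le R \} + 2\eps .
  \]
\end{corollary}

A diffeomorphism preserves critical points. Therefore we need a stopping rule if $\theta^*$ is not critical, and we need some restriction on $\varphi(w_0)$ if $L$ has bad local minima. Theorem \ref{thm:main} starts from a large output bias and thus from a large loss. This can be avoided if we give up closeness to the identity.

\begin{theorem}
  \label{thm:ordinary}
  Let $\Gamma \ge 1$ be an integer and consider the training sets with $y_i \le \Gamma$ and $|g_{\bar{u}}(x_i)| \le \Gamma$ for all $i$. There is a data independent $C^2$ diffeomorphism $\Phi$ of $\real^p$ such that parts 2 and 3 of Theorem \ref{thm:main} hold with $\Phi$ in place of $\varphi$, for every $w_0 \in [-R,R]^p$. The initial loss is at most $\frac{1}{2}(4\Gamma+3)^2$. The bounds on $C$ and on the size of $\Phi$ as a fixed network are those of Theorem \ref{thm:main}, with $R\Gamma$ in place of $R$.
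\end{theorem}

Finally, let $f_\theta = b + g_u$ be an arbitrary architecture with $P \ge 2$, and let the data be real. The loss may no longer determine the training set, and in any coordinates gradient descent sees the data only through $\nabla L$. Hence first order methods are the natural limit of what can be imitated.

Let $\zeta$ be the inverse of a positive integer. A \emph{first order method} with tolerance $\zeta$ has a state of $S$ bits, which determines a point $u \in \float^P$. In each of $T$ rounds, it receives a vector in $\zeta \integer^P$ within distance $\zeta$ of $\nabla L^*(u)$ in the maximum norm, and updates its state. Its last point is the output $\bar{u}$. Both maps are given by Boolean circuits.

\begin{theorem}
  \label{thm:first-order}
  Let a first order method, $G_0 \ge 1$ and $0 < \eps, \delta \le 1/2$ be given. There are numbers $B, C \le \poly(p,R,G_0,T,1/\zeta,1/\eps,1/\delta) \, 2^{O(S/p)}$ and a random fixed network $U$ with $|U| \le \eps$, for which $\varphi$ is a diffeomorphism and the following holds.

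  Suppose that the functions $u \mapsto g_u(x_i) - y_i$ are $C^2$, and that on $[-8R,8R]^P$ they and their first two derivatives, as multilinear forms in the maximum norm, are bounded by $G_0$. Then with probability at least $1-\delta$ over $U$, the method has a run for whose output $\bar{u}$ the conclusions in parts 2 and 3 of Theorem \ref{thm:main} hold, for all $w_0$ and $\eta$ considered there. The size of $U$ is polynomial in $p$, $S$, $T$, the size of the circuits and $\log(RG_0/(\zeta\eps\delta))$.
\end{theorem}

\begin{remark}
  For the linear model $g_u(x) = u^T x$ with data in $\float$, the gradients of $L^*$ at the origin and at the unit vectors have entries in $(nR)^{-2} \integer$ and determine $L^*$ up to a constant. Thus Theorem \ref{thm:first-order} realizes every rule that selects a point of $\float^P$ from this information, for instance a rounded sparsest minimizer. In comparison, the interpolating limits of commuting parametrizations are Bregman projections \cite{LiEtAl}.
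\end{remark}

\section{Change of Coordinates: Overview}
\label{sec:overview}

With the \emph{gradient ratio} $\rho = \nabla_u L / \partial_b L$, the chain rule yields
\begin{align}
  \partial_s \ell & = \partial_b L \cdot (1 + \partial_s U), &
  \nabla_u \ell & = \partial_b L \cdot (\nabla_u U + \rho),
  \label{eq:chain}
\end{align}
where $\partial_b L$ and $\rho$ are evaluated at $\varphi(w)$. As long as the mean residual is positive and $|\partial_s U| \le 1/2$, the variable $s$ decreases, and we use it as a clock. Up to a change of time, the other weights descend in the time dependent potential $U(s, \cdot)$ and are pushed by the bounded force $-\rho$.

A potential of tiny height can have steep slopes. We use a fine periodic potential to hold the weights near a lattice, and thin moving walls to push them from one lattice point to another. The low order digits of the lattice point hold the memory of the algorithm, and have almost no effect on the network function. The memory is stored twice, so that one half of the weights can be read while the other half moves.

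To learn something about the data, we replace the barrier between two neighboring lattice points by a ramp of known slope. The weight rolls to one end or the other, depending on whether the ramp or $\rho$ is stronger. This writes one bit about the loss into the memory. For a fully connected network, such comparisons at suitable positions give random access to the training set.

When the algorithm halts, the walls move the weights to its output. The periodic potential holds them there until the bias has descended to its optimal value.

\section{Tracing Algorithms via Gradient Descent}
\label{sec:tracing}

In this section, $P \ge 2$ and $L$ is an arbitrary function on $\real \times \real^P$. Except for the monotonicity of the loss, we use only \eqref{eq:chain} and the stated bounds on $\nabla L$. Hence the arguments also apply to back-propagation for ReLU.

\subsection{Comparison Algorithms}

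Fix integers $G \ge 1$ and $\Lambda \ge R$. A \emph{comparison algorithm} with $T$ steps and states $m \in \{0,1\}^S$ consists of
\begin{enumerate}
  \item a query point $Q(m) \in R^{-1} \integer^P \cap [-\Lambda,\Lambda]^P$,
  \item a threshold $t(m) \in [-G,G]$,
  \item a transition $\nxt(m,a)$ for the answers $a \in \{0,1\}$,
  \item a fixed sequence of coordinates $j_0, \dots, j_{T-1}$.
\end{enumerate}
These maps, including $l \mapsto j_l$, are given by Boolean circuits, where $t(m)$ is a real affine combination of output bits. Their total size is the \emph{size} of the algorithm.

Set $\Delta = 6000 \, G P \Lambda$ and fix $B \ge 2(T+1)\Delta$ and $\gamma, \nu \in (0,1]$. Step $l$ will take place while the bias is in
\[
  I_l = [B - (l+1)\Delta, \, B - l\Delta].
\]
The algorithm \emph{runs on $L$ with margin} if there are answers $a_0, \dots, a_{T-1}$ such that the states $m_0 = 0$, $m_{l+1} = \nxt(m_l,a_l)$ satisfy
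\begin{equation}
  (2a_l - 1) \big( t(m_l) - \rho_{j_l}(b,u) \big) \ge \gamma
  \quad \text{for all } b \in I_l, \ \|u - Q(m_l)\|_\infty \le \nu .
  \label{eq:margin}
\end{equation}
Its output is $\bar{u} = Q(m_T)$. If $\|\rho\|_\infty \le G-1$, then the threshold $-G$ always satisfies \eqref{eq:margin} with answer $0$. We call such a step \emph{idle} and use it for internal computations.

\subsection{Technical Preliminaries}

Let $H$ be the $C^2$ function that equals $0$ on $(-\infty,0]$, $6x^5 - 15x^4 + 10x^3$ on $[0,1]$ and $1$ on $[1,\infty)$. We have $0 \le H' \le 2$, and $H' \ge 1$ on $[1/3,2/3]$. We define a periodic potential, a wall and a clipping function by
\begin{align*}
  W(x) & = \sin^2(\pi x), &
  \omega(x) & = H(6x-1), &
  \cl(x) & = x H(x+2) H(3-x).
\end{align*}
They satisfy $|W'| \le \pi$, $0 \le \omega' \le 12$, $|\cl| \le 3$, $\cl(x) = x$ on $[-1,2]$, and
\begin{align}
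  W' & \ge 3 \ \text{ on } \integer + [\tfrac{2}{9}, \tfrac{1}{4}], &
  \omega' & \ge 6 \ \text{ on } [\tfrac{2}{9}, \tfrac{1}{4}].
  \label{eq:slopes}
\end{align}
These intervals have length $1/36$. For a local time $\vartheta \in [0,1]$, we also use
\begin{align*}
  \chi(\vartheta) & = H(12\vartheta - 3) H(9 - 12\vartheta), &
  \psi(\vartheta) & = H(3\vartheta - 1).
\end{align*}
The window $\chi$ vanishes outside $(1/4,3/4)$, and $|\chi'| \le 24$, $|\psi'| \le 6$. The function $\psi$ rises from $0$ to $1$ on $[1/3,2/3]$, where $\chi = 1$. Thus at all times
\begin{equation}
  \chi = 1 \quad \text{or} \quad \psi \in \{0,1\}.
  \label{eq:alternative}
\end{equation}
The next lemma keeps a scalar iterate below a slowly moving boundary.

\begin{lemma}
  \label{lemma:barrier}
  Let $0 < \gamma' \le 1$, $0 \le \eta' \le 1/(1200G)$, $|F| \le 30G$ and $v \le c$. Assume that $F \ge \gamma'$ if $v \ge c - 1/36$. Then $v - \eta' F \le c - \eta' \gamma'$.
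\end{lemma}

\begin{proof}
This is immediate if $v \ge c - 1/36$. Otherwise, it follows from $\eta'(|F| + \gamma') \le 31/1200 < 1/36$.
\end{proof}

\subsection{Tracing Comparison Algorithms}

\paragraph{The Memory}

Split the coordinates of $u$ into two blocks with at least $\lfloor P/2 \rfloor$ elements each, and let $\beta = \lceil S / \lfloor P/2 \rfloor \rceil \le 3S/P + 1$. Write a state $m$ as $\lfloor P/2 \rfloor$ digits in base $2^\beta$. The vector $\dig(m) \in \integer^P$ contains these digits once in each block, and a zero if a coordinate is left over. Let $h$ be the largest number of the form $2^{-i}/R$, $i \in \integer$, with
\begin{equation}
  h \le \frac{\gamma \nu}{15 \, G P R \, 2^{\beta+1}} .
  \label{eq:h}
\end{equation}
We use the rescaled weights $v = u/h$ and represent $m$ by the lattice point
\[
  z(m) = Q(m)/h + 2 \dig(m) \in \integer^P .
\]
The entries of $Q(m)/h$ are multiples of $2^{\beta+1}$. Hence the binary digits $1, \dots, \beta$ of either block determine $m$, and the digit $0$ is free to record an answer. We have $\|z(m)\|_\infty \le Z$ for the integer $Z = 2\Lambda/h$, and
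\begin{equation}
  \|v - z(m)\|_\infty \le 5/4 \quad \text{implies} \quad \|u - Q(m)\|_\infty \le \nu .
  \label{eq:close}
\end{equation}

\paragraph{The Clock}

Let $M = 1000 \, G P Z$, so that $hM = \Delta/3$, and define the time $\tau = (B-s)/(hM)$. For $i = 0, \dots, 3T$, the interval $i \le \tau < i+1$ is \emph{slot} $i$, with local time $\vartheta = \tau - i$. Slot $0$ moves all coordinates to $z(m_0)$. For step $l$ of the algorithm, let $A'$ be the block that contains $j_l$ and $A$ the other one. The step uses three slots.
\begin{itemize}
  \item Slot $3l+1$ reads $m$ from $A$. It \emph{compares} coordinate $j = j_l$, with base point $z_j = z(m)_j$ and threshold $t = t(m)$. This will leave $v_j$ near $z_j + a_l$.
  \item Slot $3l+2$ reads $m$ and $a$ from $A'$. It \emph{moves} the coordinates $J = A$ to the corresponding entries of $z = z(\nxt(m,a))$.
  \item Slot $3l+3$ reads the new state $m$ from $A$. It \emph{moves} the coordinates $J = A'$ to the corresponding entries of $z = z(m)$.
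\end{itemize}
In each slot, the parameters $z$ and $t$ are functions of the block that is read, and no coordinate of this block is moved or compared. In Appendix \ref{appendix:network}, we extend them to $C^2$ functions of this block. They are constant within distance $3/8$ of each lattice point in the maximum norm, and satisfy $|t| \le 3G$ everywhere.

\paragraph{The Potential}

For moves and comparisons, respectively, let
\begin{align*}
  V_{slot} & = G \sum_{j \in J} \Big[ \omega\big(v_j - z_j - 2Z(1-\psi)\big) + \omega\big(z_j - v_j - 2Z(1-\psi)\big) \Big], \\
  V_{slot} & = - G W(v_j) - t \cl(v_j - z_j) + G \omega(v_j - z_j - 1) + G \omega(z_j - v_j),
\end{align*}
with $\psi = \psi(\vartheta)$. Outside the slots, let $V_{slot} = 0$. We define
\begin{align}
  V(\tau,v) & = G \sum_{j=1}^P W(v_j) + \chi(\vartheta) V_{slot}, &
  U(s,u) & = h V(\tau,v).
  \label{eq:potential}
\end{align}
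Since $\chi$ vanishes near the ends of each slot, $U$ is $C^2$. At all points we have $|V_{slot}| \le \max\{2GP, 12G\} \le 6GP$ and $|\partial_\tau V_{slot}| \le 288 \, GPZ$. Therefore $|V| \le 7GP$ and $|\partial_\tau V| \le 432 \, GPZ \le M/2$. It follows that
\begin{align}
  |U| & \le 7GPh \le \nu, & |\partial_s U| & \le 1/2 .
  \label{eq:U-bounds}
\end{align}
In particular, \eqref{eq:phi} is a $C^2$ diffeomorphism of $\real^{P+1}$. By Appendix \ref{appendix:network}, $U$ is a fixed network whose size is polynomial in $P$, $S$, $\log T$ and the size of the algorithm. It does not depend on $L$.

\paragraph{Gradient Descent}

With $\eta_k = \eta \, \partial_b L(\varphi(w_k)) / h$ and \eqref{eq:chain}, the iteration \eqref{eq:gd} becomes
\begin{equation}
  \begin{aligned}
    \tau_{k+1} & = \tau_k + \frac{\eta_k}{M} \left( 1 - \frac{\partial_\tau V(\tau_k,v_k)}{M} \right), \\
    v_{k+1} & = v_k - \eta_k F_k, \qquad F_k = \nabla_v V(\tau_k,v_k) + \rho(\varphi(w_k)).
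  \end{aligned}
  \label{eq:rescaled}
\end{equation}

\paragraph{Convergence}

We stop the iteration when $\varphi(w_k)$ enters a given set $E$.

\begin{proposition}
  \label{prop:tracing}
  Assume that the comparison algorithm runs on $L$ with margin and has output $\bar{u}$. Let $E$ be disjoint from $\Omega_1 = [B/2,3B] \times [-7\Lambda,7\Lambda]^P$, and assume that on
  \[
    \Omega = \Omega_1 \cup \big( \{ (b,u) : b \le 3B, \, \|u - \bar{u}\|_\infty \le \nu \} \setminus E \big)
  \]
  we have $b \ge -B$, $1/C_0 \le \partial_b L \le C_0$ and $\|\rho\|_\infty \le G$. Then there is a number
  \[
    C_1 \le \poly(G,P,\Lambda,C_0,1/\gamma,1/\nu) \, 2^{O(S/P)},
  \]
  depending only on the displayed quantities, such that the following holds for all $0 < \eta \le 1/C_1$ and $w_0 \in [B,2B] \times [-R,R]^P$. There is a first index $K$ with $\varphi(w_K) \in E$, and
  \begin{align*}
    1 \le K & \le 9BC_0/\eta, &
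    \|u_K - \bar{u}\|_\infty & \le \nu, &
    \|\varphi(w_K) - \varphi(w_{K-1})\|_\infty & \le \nu .
  \end{align*}
  If $L$ is $C^2$ and its first and second partial derivatives are bounded by $C_0$ within maximum norm distance $1$ of $\Omega$, then $\ell(w_0) > \dots > \ell(w_K)$.
\end{proposition}

\begin{proof}
Using the states $m_l$ and answers $a_l$ from \eqref{eq:margin}, we assign to each coordinate and time $\tau$ an interval, its \emph{corridor}:
\begin{center}
  \begin{tabular}{ll}
    before slot $0$: & $|v_j| \le Z + \frac{1}{4}$, \\[2pt]
    moved to $z_j$: & $|v_j - z_j| \le 2Z(1-\psi) + \frac{1}{4}$, \\[2pt]
    compared, $a_l = 0$: & $-\frac{1}{4} \le v_j - z_j \le \frac{5}{4} - \psi$, \\[2pt]
    compared, $a_l = 1$: & $-\frac{1}{4} + \psi \le v_j - z_j \le \frac{5}{4}$.
  \end{tabular}
\end{center}
At the end of a move or comparison, the corridor has radius $1/4$ and center $z_j$ or $z_j + a_l$, respectively. At all other times, including those after the last slot, the coordinate \emph{rests} and keeps its corridor. At the start of a slot, each corridor contains the previous one. By induction over the slots, the centers at time $3l+1$ are $z(m_l)$, and every slot reads the intended values from a resting block.

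We show by induction on $k$ that $v_k$ lies in the corridors at time $\tau_k$ and that $s_k \le 2B$, up to and including the stopping index. This holds for $k = 0$. Assume that it holds for $k$ and that $\varphi(w_k) \notin E$.

\emph{Step sizes.} If $\tau_k \le 3T+1$, then $\varphi(w_k) \in \Omega_1$, because $B \ge 2(T+1)\Delta$ and $h(3Z + 1/4) \le 7\Lambda$. Otherwise $\|u_k - \bar{u}\|_\infty \le \nu$ by \eqref{eq:close}. In both cases $\varphi(w_k) \in \Omega$. With $C_1 \ge 1200 \, G C_0/h$, we obtain
\begin{align*}
  0 < \eta_k & \le \frac{1}{1200G}, &
  0 < \tau_{k+1} - \tau_k & \le \frac{2\eta_k}{M} < \frac{1}{4}.
\end{align*}
In particular, no corridor shrinks during a step that crosses the end of a slot. The parameters $z$ and $t$ are constant near $v_k$, so they contribute no derivatives. Since $|t| \le G$, and $\cl' = 1$ on the corridor of a compared coordinate, we have $\|F_k\|_\infty \le (\pi + 24 + 2)G \le 30G$.

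We now apply Lemma \ref{lemma:barrier} to both ends of each corridor, where lower ends are treated by reflection. Write $F$ for the $j$-th component of $F_k$. We call $v_j$ \emph{near} an end if it is within distance $1/36$ of it.

\emph{Resting coordinates, and times before slot $0$.} Here $F = GW'(v_j) + \rho_j$. The upper end is in $\integer + 1/4$ and does not move. Near it, \eqref{eq:slopes} yields $F \ge 2G$, so the lemma applies with $\gamma' = 1$. The lower end is symmetric.

\emph{Moved coordinates.} Near the upper end, the second wall has derivative zero, and
\[
  F \ge G W'(v_j) + 6 \chi G - G .
\]
If $\chi = 1$, this is at least $(5-\pi)G \ge 1$. Otherwise the end is in $\integer + 1/4$ by \eqref{eq:alternative}, and $F \ge 2G$. During the step, the end drops by at most $12Z \cdot 2\eta_k/M \le \eta_k$. Hence the lemma applies with $\gamma' = 1$. The lower end is symmetric.

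\emph{Compared coordinates.} In slot $3l+1$, we have $s_k \in B - l\Delta - [\Delta/3, 2\Delta/3]$, so the bias of $\varphi(w_k)$ is in $I_l$. By \eqref{eq:close}, we may use \eqref{eq:margin}. Let $a_l = 0$, so that $\rho_j - t \ge \gamma$. Near the upper end,
\[
  F = (1-\chi) \big( GW'(v_j) + t \big) + \chi G \omega'(v_j - z_j - 1) + (\rho_j - t).
\]
If $\chi < 1$, the end is in $\integer + 1/4$ and $GW'(v_j) + t \ge 2G$. Thus the first two summands are always non-negative and $F \ge \gamma$. The end drops by at most $12\eta_k/M \le \gamma \eta_k$, because $M \ge 1000/h$ and $h \le \gamma$. Hence the lemma applies with $\gamma' = \gamma$. The lower end does not move, and near it
\[
  F \le -3G(1-\chi) + \chi (G - 6G) + G \le -2G .
\]
The case $a_l = 1$ follows by reflecting $v_j$ at $z_j + 1/2$ and changing the signs of $t$ and $\rho_j$. This completes the induction.

\emph{Stopping.} Before stopping, each step decreases $s$ by at least $\eta/(2C_0)$, and $s_k \ge -B-1$. Hence $K \le 9BC_0/\eta$. Since $E$ is disjoint from $\Omega_1$, we have $K \ge 1$ and $\tau_K > 3T+1$, so that $\|u_K - \bar{u}\|_\infty \le \nu$. Along the segment from $w_k$ to $w_{k+1}$, each entry of $u$ changes by at most $h/40$. By \eqref{eq:U-bounds}, the bias $s + U$ changes by at most $2h\eta_k + 14GPh \le \nu$. This proves the bound on the last step.

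\emph{Monotonicity.} On the same segment, resting coordinates stay within $1/4 + 1/40 < 3/8$ of their centers and $\tau$ changes by less than $1/4$. Thus $U$ is given by \eqref{eq:potential} with constant $z$ and $t$, and its first two derivatives are bounded by $\poly(G,P,\Lambda,1/h)$. The image of the segment is within distance $1$ of $\Omega$. Hence we can enlarge $C_1$ so that $\|\nabla^2 \ell\| \le C_1$ on the segment. Taylor's formula gives $\ell(w_{k+1}) \le \ell(w_k) - \frac{\eta}{2} \|\nabla \ell(w_k)\|_2^2$, and $\partial_s \ell(w_k) > 0$. The bound on $C_1$ follows from the choice of $h$ in \eqref{eq:h}.
\end{proof}

\section{Application to Supervised Learning}
\label{sec:learning}

\subsection{The Least Squares Loss}

From now on, $L$ is the least squares loss. Let $G_0 \ge 1$ be such that on $[-8\Lambda,8\Lambda]^P$ the functions $g_u(x_i) - y_i$ and their partial derivatives are bounded by $G_0$, and $u \mapsto g_u(x_i)$ is $G_0$-Lipschitz in the maximum norm. For smooth models, we also require that $G_0$ bounds the second partial derivatives. We set
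\[
  G = \lceil 4G_0^2/\eps \rceil .
\]
For the fully connected networks of Section \ref{sec:main}, induction over the layers shows that $G_0 = (p\Lambda)^{O(D)}$ works for all training sets. For these networks, we choose it such that in addition $G_0 \ge \Lambda$, $|g_u(x_i)| \le G_0$, and the outputs of the last hidden layer are $G_0$-Lipschitz in $u$.

\begin{lemma}
  \label{lemma:lsq}
  We have $\|\rho\|_\infty \le G - 1$ wherever $r > \eps$ and $\|u\|_\infty \le 8\Lambda$, in particular on $\Omega_1$. If a comparison algorithm runs on $L$ with margin for some $\nu \le \eps/(2G_0^2)$ and has output $\bar{u}$, then the conclusion of part 2 of Theorem \ref{thm:main} holds with $C \le \poly(B,1/\gamma,1/\nu) \, 2^{O(S/P)}$. For smooth models, so does that of part 3.
\end{lemma}

\begin{proof}
Each residual differs from the mean $r$ by at most $2G_0$. For $r > \eps$, this gives $|\partial_{u_j} L| \le G_0(r + 2G_0) \le 3G_0^2 r/\eps \le (G-1) r$. Since $|r - b| \le G_0$ and $B \ge 2\Delta$, the set $E = \{r \le \eps\}$ is disjoint from $\Omega_1$, and on $\Omega$ we have $b \ge -B$ and $\eps < r \le 4B$. The numbers $G$, $P$, $\Lambda$ and $1/\eps$ are at most $B$. Hence Proposition \ref{prop:tracing} applies with $C_0 \le \poly(B)$.

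The mean residual exceeds $\eps$ at index $K-1$ and changes by at most $(1+G_0)\nu \le \eps$ in the last step. Thus it lies in $[0,\eps]$ at index $K$. By \eqref{eq:split}, the final bias differs from $b^*$ by at most $\eps + G_0 \nu \le 2\eps$. The reduced loss is half the variance of the residuals and therefore $G_0^2$-Lipschitz. Hence the final loss is at most $L^*(\bar{u}) + G_0^2 \nu + \eps^2/2 \le L(\theta^*) + \eps$.
\end{proof}

\subsection{Reading the Training Set}

We now turn $TM$ into a comparison algorithm for a fully connected network. The lemma is stated for a reference bias $b_0$ and a damping factor $\alpha$, so that it covers both Theorem \ref{thm:main} and Theorem \ref{thm:ordinary}.

\begin{lemma}
  \label{lemma:reading}
  There is $0 < \kappa \le 1/4$ with $1/\kappa \le \poly(n,p,R)$ such that for every integer $b_0 \ge 2$ there are numbers $\gamma, \nu \ge 1/\poly(n,p,R,b_0)$ and a comparison algorithm with the following properties.
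  \begin{enumerate}
    \item It has $T' \le T \poly(n,p,R,\log b_0)$ steps, $S' = O(S + \log(npRb_0))$ bits of memory, $\Lambda \le \poly(n,p,R,\log b_0)$ and size $\poly(p,S')$.
    \item Let a training set with $y_i \le b_0/2$ be given. Suppose that at all points that occur in \eqref{eq:margin}, we have $\|\rho\|_\infty \le G-1$ and
    \begin{align}
      \rho & = \frac{\sum_i r_i \nabla_u g_u(x_i)}{\sum_i r_i}, &
      r_i & = \hat{b} + \alpha g_u(x_i) - y_i,
      \label{eq:ratio}
    \end{align}
    for some $\alpha \in [0,1]$ and $|\hat{b} - b_0| \le \kappa b_0$, which may depend on the point. Then the algorithm runs with margin, and its output is the vector $\bar{u}$ computed by $TM$.
  \end{enumerate}
\end{lemma}

\begin{proof}
\emph{Probes.} Let $X_i = Rx_i \in \integer^d$ and let $\lambda$ be a large even integer. For ReLU, GELU and SiLU, set $o = 1$ and $\mu(k) = \max\{k+1,0\}$. For $\tanh$ and the logistic function, set $o = 1/2$ and $\mu(k) = \mathbf{1}_{k \ge 0}$.

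For $v \in \integer^d$ and $c \in \integer$, the \emph{probe} $(v,c)$ is the following integer vector $u$. The first neuron of the first layer has the pre-activation $\lambda(Rv^Tx - c + o)$, the first neurons of consecutive hidden layers are connected with weight $1$, and all other entries are zero. At a probe, $g_u = 0$. We always compare the coordinate $j_*$ that connects the first neuron of the last hidden layer to the output. The derivative of $g_u(x_i)$ in this coordinate is the output of that neuron,
\begin{equation}
  \sigma^{\circ D}\big( \lambda (v^TX_i - c + o) \big) = \sigma_0 + \sigma_1 \mu(v^TX_i - c) + O(e^{-\lambda/4}),
  \label{eq:feature}
\end{equation}
where $\sigma^{\circ D}$ is the $D$-fold composition. For the first three activations, this holds with $\sigma_0 = 0$ and $\sigma_1 = \lambda$, because $\sigma$ is Lipschitz, $\sigma(0) = 0$ and $\sigma(x) = \max\{x,0\} + O(e^{-|x|/2})$. For the other two, $\sigma_0 < \sigma_0 + \sigma_1$ are the limits of $\sigma^{\circ D}$ at $\mp\infty$.

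We use only probes with entries of $(v,c)$ bounded by a fixed polynomial in $n$, $d$, $R$, as specified below. The values of $\mu$ in \eqref{eq:feature} are then at most some $\mu_{\max} \le \poly(n,d,R)$. Define
\begin{align*}
  \pi_i(b) & = \frac{b - y_i}{n(b - \bar{y})} = \frac{1}{n} - \frac{y_i - \bar{y}}{n(b - \bar{y})}, &
  \Pi(v,c) & = \sum_{i=1}^n \pi_i(b_0) \, \mu(v^TX_i - c),
\end{align*}
where $\bar{y}$ is the mean label.

\emph{Measuring $\Pi$.} Write $\mu_i = \mu(v^TX_i - c)$. The number $\Pi(v,c)$ is determined by the three integers $\sum_i \mu_i$, $R \sum_i y_i \mu_i$ and $R \sum_i y_i$. Over all training sets and probes, it therefore takes at most $N_0 \le \poly(n,d,R)$ values, with $N_0$ independent of $b_0$. Let $\zeta = 1/(64 n R b_0)$. Reduce these values modulo $\zeta$ and let $\xi \in [0,\zeta)$ be the midpoint of the largest gap. Then all values have distance at least $\zeta/(2N_0)$ from the grid $\xi + \zeta\integer$.

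At a point within distance $\nu$ of a probe, $(\rho_{j_*} - \sigma_0)/\sigma_1$ differs from $\Pi(v,c)$ by three errors.
\begin{enumerate}
  \item Replacing $u$ by the probe changes each $r_i$ and the output of the neuron by at most $G_0 \nu$. Since $\hat{b} - y_i \ge b_0/4 \ge 1/2$, the error is $O(G_0^2 \nu/\sigma_1)$ for $G_0 \nu \le 1/4$.
  \item The remainder in \eqref{eq:feature} contributes $O(e^{-\lambda/4}/\sigma_1)$.
  \item We have $|\pi_i(\hat{b}) - \pi_i(b_0)| \le 8R\kappa/(nb_0)$. Hence replacing $\hat{b}$ by $b_0$ contributes at most $8R\kappa\mu_{\max}/b_0$.
\end{enumerate}
We make each error at most $\zeta/(8N_0)$. For the third, the factor $1/b_0$ cancels, so an inverse polynomial $\kappa$ independent of $b_0$ suffices. For the second, we take $\lambda = O(\log(ndRb_0))$. Next we fix an integer $\Lambda \le \lambda \poly(n,d,R)$ that bounds $R$, the entries of all probes and $|\sigma_0| + \sigma_1(\mu_{\max} + 1)$. This determines $G_0$, and we choose $\nu$ for the first error.

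Thus every comparison with a threshold $\sigma_0 + \sigma_1(\xi + \zeta k)$, for an integer $-1 \le k \le \mu_{\max}/\zeta$, satisfies \eqref{eq:margin} with $\gamma = \min\{1, \sigma_1\zeta/(8N_0)\}$. Its answer tells whether $\Pi(v,c) < \xi + \zeta k$. Bisection in $k$ yields a multiple of $\zeta$ within distance $\zeta$ of $\Pi(v,c)$.

\emph{Bins.} Depending on the activation, $\mathbf{1}_{k=0}$ equals $\mu(k) - 2\mu(k-1) + \mu(k-2)$ or $\mu(k) - \mu(k-1)$. From $\Pi(v,c)$, $\Pi(v,c+1)$ and $\Pi(v,c+2)$, we therefore obtain the total weight $\sum \pi_i(b_0)$ of the \emph{bin} $\{i : v^TX_i = c\}$, up to an error $4\zeta$. Since $\pi_i(b_0) \ge 1/(2n) > 8\zeta$, we can decide whether a bin is empty.

\emph{Inputs.} Fix a prime $q > \max\{2R^2, n^2d\}$ of polynomial size. For $e \in \{0, \dots, q-1\}$, let $v = (1, e, \dots, e^{d-1})$, with entries reduced modulo $q$. For $i \ne i'$, the expression $v^T(X_i - X_{i'})$ modulo $q$ is a non-zero polynomial in $e$ of degree less than $d$. Hence for some $e$, the numbers $v^TX_i$ are distinct. We find such an $e$ by testing whether there are $n$ non-empty bins with $|c| \le dqR^2$.

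From now on, we name each sample by its bin $c$. Let $v'$ be $qv$ plus the $j$-th unit vector. Since the entries of $X_i$ are smaller than $q/2$ in absolute value, the $j$-th entry of sample $c$ is the unique $|k| \le R^2$ for which the bin $(v', qc+k)$ is non-empty. These are all the probes that we use, and each is described by $O(\log(ndR))$ bits.

\emph{Labels.} Since the smallest label is zero,
\[
  y_i = b_0 \left( 1 - \frac{\pi_i(b_0)}{\max_{i'} \pi_{i'}(b_0)} \right).
\]
The denominator is at least $1/n$, and the numerator and denominator are known up to $4\zeta$. This gives $y_i$ up to $16 n \zeta b_0 = 1/(4R)$, and rounding gives it exactly.

\emph{Simulation.} The lexicographic rank of a sample is found by comparing it with all others, entry by entry. Altogether, any symbol on the input tape of $TM$ can be computed in $\poly(n,d,R,\log b_0)$ steps with a constant number of registers of $O(\log(ndRb_0))$ bits. The comparison algorithm simulates $TM$ in idle steps and calls this procedure for each access to the input. After $TM$ halts, it stays idle with query point $\bar{u}$.
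\end{proof}

\subsection{Training the Primary Network}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Lemma \ref{lemma:reading} with an integer $b_0 = B \ge 2R$. The resulting $T'$, $\Lambda$, $G$ and $\Delta$ are bounded by $\poly(n,p,R,T,1/\eps,\log B)$, and $\kappa$ does not depend on $B$. Hence there is $B \le \poly(n,p,R,T,1/\eps)$ with $\kappa B \ge (T'+1)\Delta$. All intervals $I_l$ are then contained in $[(1-\kappa)B, B]$. The gradient ratio of $L$ has the form \eqref{eq:ratio} with $\hat{b} = b$ and $\alpha = 1$, and it is bounded by $G-1$ by Lemma \ref{lemma:lsq}. Thus the algorithm runs with margin. This remains true if we decrease $\nu$ to at most $\eps/(2G_0^2)$.

Lemma \ref{lemma:lsq} now yields parts 2 and 3, since $2^{O(S'/P)} \le \poly(n,p,R,B) \, 2^{O(S/p)}$. Part 1 follows from \eqref{eq:U-bounds} and Appendix \ref{appendix:network}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
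Use the comparison algorithm for a machine that only copies the training set to its work tape. This needs $O(n(d+1)\log R) = O(p \log R)$ bits, so the exponential factor is polynomial. In the halting state, let the circuit $Q$ compute $\bar{u}$ from this copy. A circuit of size $\poly(p,T,\log R)$ can do so by simulating $TM$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
On $[-R,R]^P$, the function $L^*$ has a Lipschitz constant $\poly(p,R)$. Hence there is a multiple $R' \le \poly(p,R,1/\eps)$ of $R$ such that its minimum over the grid of mesh $1/R'$ in this cube is within $\eps/2$ of the true minimum. Let $TM$ evaluate $L^*$ up to $\eps/4$ at all grid points, one sample at a time, and return the best one. Both $S$ and $\log T$ are bounded by $\poly(p,\log(nR/\eps))$. Apply Theorem \ref{thm:main} with $R'$ in place of $R$.
\end{proof}

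\subsection{Ordinary Initial Values}

The clock needs a long range of biases. To prove Theorem \ref{thm:ordinary}, we compress this range into a short interval and damp the output layer by the same factor.

\begin{proof}[Proof of Theorem \ref{thm:ordinary}]
Let $b_0 = 4\Gamma + 2$ and $b_1 = 2\Gamma + 3/2$. Take the algorithm of Lemma \ref{lemma:reading} for this $b_0$, with $\nu \le \eps/(2G_0^2)$. Set $B = 2(T'+1)\Delta + 2b_0$ and $\alpha_0 = \kappa/(3B + G_0)$, and define
\begin{align*}
  \alpha(b) & = 1 - (1-\alpha_0) H(b - b_1), &
  \hat{b}(b) & = b_1 + \int_{b_1}^b \alpha(x) \, dx + 2\Gamma \big(1 - \alpha(b)\big).
\end{align*}
Let $\Psi$ replace the bias $b$ by $\hat{b}(b)$ and multiply the weights of the output layer by $\alpha(b)$, so that
\[
  f_{\Psi(b,u)} = \hat{b}(b) + \alpha(b) g_u .
\]
Since $\hat{b}' = \alpha + 2\Gamma|\alpha'| \ge \alpha \ge \alpha_0$, the map $\Psi$ is a $C^2$ diffeomorphism. It is a fixed network of size $O(p)$, because $\alpha$ and $\hat{b}$ are piecewise polynomial. For $b \le b_1$, it is the identity. For $b \ge b_1 + 1$, we have $\alpha = \alpha_0$ and $\hat{b} = b_0 + \alpha_0(b - b_0)$.

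We apply Proposition \ref{prop:tracing} to $\tilde{L} = L \circ \Psi$ and $E = \{r \circ \Psi \le \eps\}$. On $\Omega_1$, both $\hat{b}$ and all network outputs are within $\kappa$ of $b_0$, so all residuals are in $[1, 4\Gamma+3]$. If $b \ge b_1$ and $\|u - \bar{u}\|_\infty \le \nu$, then $|g_u(x_i)| \le \Gamma + 1/2$, and all residuals are again at least $1$. In both cases,
\begin{align*}
  \partial_b f_{\Psi(b,u)}(x_i) & = \hat{b}' + \alpha' g_u(x_i) \ge \alpha, &
  |\partial_{u_j} f_{\Psi(b,u)}(x_i)| & \le \alpha G_0 .
\end{align*}
Therefore $\partial_b \tilde{L} \ge \alpha_0$, and the gradient ratio of $\tilde{L}$ is bounded by $G_0 \le G-1$. For $b < b_1$, we have $\tilde{L} = L$ and use the bounds in the proof of Lemma \ref{lemma:lsq}. On $\Omega_1$, the gradient ratio has the form \eqref{eq:ratio}, so the algorithm runs on $\tilde{L}$ with margin. Thus all assumptions of the proposition hold with $C_0 \le \poly(B,1/\kappa)$.

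Points with $b \ge b_1 - \nu$ and $\|u - \bar{u}\|_\infty \le \nu$ have mean residual at least $1 - \nu > \eps$. Hence $\Psi$ is the identity at the last two iterates, and the final estimates in the proof of Lemma \ref{lemma:lsq} apply. The map $\Phi(s,u) = \Psi(\varphi(s + 3B/2, u))$ has all required properties, because $B \ge 2R$.
\end{proof}

\subsection{Arbitrary Architectures}

For a general model, we obtain $\nabla L^*$ by measuring the gradient ratio at two different times. The data are no longer discrete, so we randomize the thresholds to obtain a margin.

\begin{proof}[Proof of Theorem \ref{thm:first-order}]
Let $\Lambda = R$. For an integer $J$, set
\begin{align*}
  N_1 & = \lceil 22 \, GTPJ/\delta \rceil, &
  N & = 8(N_1 + JG + 1)/\zeta, \\
  T' & = 2NPT, &
  B & = 2(T'+1)^2 \Delta .
\end{align*}
Since $B$ is polynomial in $J$, we can choose $J = O(\log(pRG_0T/(\zeta\eps\delta)))$ with $2^J \ge 2GB^2$. The comparison algorithm has $T'$ steps and spends $2N$ of them on each coordinate of each gradient.

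Fix the query point $u$ and the coordinate $j$, and abbreviate $g = \partial_{u_j} L^*(u)$, so that $|g| \le G_0^2 \le G$. By \eqref{eq:split},
\[
  \rho_j(b,u) = \partial_{u_j} r + \frac{g}{r(b,u)},
\]
where the first summand does not depend on $b$. For $b \in I_l$, write $r(b,u) = B - e$. Then $|e/\Delta - l| \le 2$ and $e^2 \le \Delta(B-e)$. From the identity $\frac{1}{B-e} = \frac{1}{B} + \frac{e}{B^2} + \frac{e^2}{B^2(B-e)}$, we obtain
\begin{equation}
  \left| \frac{B^2}{\Delta} \rho_j(b,u) - Y_l \right| \le 3G,
  \qquad
  Y_l := \frac{B^2}{\Delta} \left( \partial_{u_j} r + \frac{g}{B} \right) + l g .
  \label{eq:drift}
\end{equation}
Since $|\rho_j| \le G-1$, we have $|Y_l| \le Y := (G - 1/2) B^2/\Delta$.

A \emph{measurement} that starts at step $l_0$ consists of $J$ bisection steps on $[-Y,Y]$, followed by $N - J$ idle steps. If the current midpoint is $c$, step $l$ uses the threshold $(c + \xi_l)\Delta/B^2 \in [-G,G]$. The numbers $\xi_l$ are independent and uniform in $\{1, \dots, N_1\}$. They are drawn once and stored in the circuit for $t$.

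Define the answers by $a_l = 1$ if and only if $c + \xi_l > Y_l$. Then $c$ and $Y_l$ depend only on earlier random numbers, so $|c + \xi_l - Y_l| < 3G+2$ has probability at most $11G/N_1$. There are $2TPJ$ bisection steps. Hence with probability at least $1 - \delta$, this event never occurs. In that case \eqref{eq:drift} gives the margin $2\Delta/B^2$ at the query points. On $\Omega_1$, the ratio $\rho$ is Lipschitz in $u$ with constant $\poly(G_0)$. Thus \eqref{eq:margin} holds with $\gamma = \Delta/B^2$ and an inverse polynomial $\nu \le \eps/(2G_0^2)$.

During the bisection, $|Y_l - Y_{l_0}| \le JG$. By induction, $Y_{l_0}$ stays within distance $N_1 + JG$ of the current interval, whose final length is at most $1$. Hence the measurement returns $Y_{l_0}$ up to $N_1 + JG + 1$. Since $Y_{l_0+N} - Y_{l_0} = Ng$, two consecutive measurements determine $g$ up to $\zeta/4$. Rounding to $\zeta\integer$ gives a valid answer for the first order method.

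After $P$ coordinates, the comparison algorithm applies the update of the method and passes to its next query point. It uses $S + O(P\log(G/\zeta) + \log B)$ bits of memory, and its size is polynomial in the quantities listed in the theorem. The claim follows from Lemma \ref{lemma:lsq}, \eqref{eq:U-bounds} and Appendix \ref{appendix:network}.
\end{proof}

\appendix

\section{The Potential as a Network}
\label{appendix:network}

We construct the extensions of $z$ and $t$ used in Section \ref{sec:tracing}, and show that $U$ is a fixed network. The function $H$ is a polynomial in $\operatorname{ReLU}(x) - \operatorname{ReLU}(x-1)$. Hence $H$, $W$, $\omega$, $\cl$, $\chi$ and $\psi$ need a constant number of gates each.

\paragraph{Digits}

For $i \ge 0$, define the $C^2$ function
\[
  \operatorname{bit}_i(x) = H\left( -2^{i+2} \sin \frac{\pi (x + 1/2)}{2^i} \right).
\]
Let $|x - k| \le 3/8$ for an integer $k$. Then $(x + 1/2)/2^i$ has integer part $\lfloor k/2^i \rfloor$ and distance at least $2^{-i-3}$ from $\integer$. Thus the sine has the sign $(-1)^{\lfloor k/2^i \rfloor}$ and absolute value at least $2^{-i-2}$. It follows that $\operatorname{bit}_i(x) = \lfloor k/2^i \rfloor \bmod 2$.

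\paragraph{Circuits}

We replace negations by $1 - x$ and conjunctions by products. This extends a Boolean circuit to a polynomial map that is computed by a network of the same size. We apply the circuits of the algorithm to the digits $0, \dots, \beta$ of the block that is read. The parameters $z$ and $t$ are affine functions of the outputs. They are $C^2$ and have the correct constant values within distance $3/8$ of each lattice point. Finally, we replace $t$ by $G \cl(t/G)$. This leaves the correct values unchanged and ensures $|t| \le 3G$ everywhere.

\paragraph{Slots}

For $\vartheta \in [1/8,7/8]$, the first $O(\log T)$ digits of $\tau - 1/2$ give the slot number exactly, and hence also $\vartheta$. From the slot number, a circuit computes indicators for the type of the slot, the block that is read and the coordinates that are moved or compared. We multiply the digits of $v$ and the summands of $V_{slot}$ by these indicators, so that one network serves all slots. In particular, the digits of the block that is not read are multiplied by zero. We then multiply the resulting expression for $\chi V_{slot}$ by
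\[
  H\big(4\sin^2(\pi\tau) - 1\big) \, H(4\tau) \, H\big(4(3T+1-\tau)\big).
\]
This factor vanishes unless $\tau$ lies in a slot and $\vartheta \in (1/6,5/6)$, where the slot number is exact. It equals $1$ wherever $\chi(\vartheta) \ne 0$ in a slot. Therefore the network computes \eqref{eq:potential} on all of $\real^{P+1}$. Its size is polynomial in $P$, $S$, $\log T$ and the size of the algorithm.

\end{document}
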